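# Collapsing Parental Sets by the Local Markov Property: A Short Proof of the Criterion Behind Collapsible IDA

Claude

*Autonomous unpublished manuscript*

**Abstract**

Collapsible IDA rests on a theorem that decides when a neighbor of the treatment in a completed partially directed acyclic graph (CPDAG) can be dropped from every possible parental set. In this paper, we give a short proof of the full theorem. We first show that the two ends of an undirected edge can be made to have the same parents as in the CPDAG, apart from that edge, which may point either way. With one orientation, sufficiency of the graphical criterion reduces to the local Markov property. With the other, a single directed path proves necessity. We assume only the characterization of Markov equivalence by skeletons and v-structures, and two textbook properties of d-separation. Chain components, chordality and the rerouting of d-connected paths are not needed.

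## 1 INTRODUCTION

Observational data often determine a causal directed acyclic graph (DAG) only up to Markov equivalence. The IDA framework (Maathuis et al., 2009) then reports one causal effect for each possible parental set of the treatment $X$. Liu et al. (2020, Theorem 1) showed that a neighbor $Z$ of $X$ can be dropped from all of these sets exactly when $X$ lies on every partially directed path from $Z$ to the target $Y$. They also gave two equivalent conditions in terms of d-separation.

Their proof is the only one of the full theorem that we know. It first relates collapsibility to the two d-separation conditions, through two propositions proved by cutting and joining d-connected paths. It then distinguishes cases by where and how a path leaves the chain component of $X$. Besides an auxiliary lemma on paths, it imports the chain graph property of CPDAGs (Andersson et al., 1997) and lemmas of Meek (1995, Lemma 1), Maathuis et al. (2009, Lemma 3.1) and Henckel et al. (2019, Lemma D.1).

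Two later results are close to our approach. Fang et al. (2022, Theorem 2) characterized definite non-causes by one d-separation, which they interpreted as a local Markov property for CPDAGs. Schubert et al. (2026) tested amenability by checking that every neighbor of $X$ is d-separated from $Y$ by $X$ and that neighbor's parents in the CPDAG. We use the same separating set, but must treat one neighbor against all possible parental sets. The collapsibility studied by Deng et al. (2026) concerns marginalizing the graph and is a different notion.

In this paper, we derive the theorem from one lemma about an undirected edge, which we prove directly. The idea is to check the required d-separations in equivalent DAGs where the separating set is a parental set, so that no d-connected path has to be followed through the CPDAG.

## 2 PRELIMINARIES

This section fixes the notation and lists every result that we use without proof.

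### 2.1 NOTATION AND DEFINITIONS

All graphs are finite. We write $pa(X,\mathcal G)$ and $an(X,\mathcal G)$ for the parents and ancestors of $X$ in $\mathcal G$, and $ne(X,\mathcal G)$ for its *neighbors*, the vertices joined to it by undirected edges. Every vertex is its own ancestor and descendant. A set is *ancestral* if it contains the parents of all its members. A path $(V_0,\dots,V_k)$, $k\ge 0$, has distinct vertices, and is *partially directed* if each of its edges is $V_{i-1}\to V_i$ or $V_{i-1}-V_i$. If $U\to V\leftarrow W$ occurs on a path, then $V$ is a *collider* on it. Such a triple is a *v-structure* if $U$ and $W$ are not adjacent. Removing the edges into $X$ from $\mathcal G$ gives $\mathcal G_{\bar X}$.

### 2.2 CAUSAL GRAPHICAL MODELS

In a DAG $\mathcal G$, a set $\mathbf D$ *blocks* a path if the path has a non-collider in $\mathbf D$ or a collider with no descendant in $\mathbf D$. For pairwise disjoint sets, the *d-separation* $\{\mathbf B\perp\!\!\!\perp\mathbf C\mid\mathbf D\}_{\mathcal G}$ means that $\mathbf D$ blocks every path from a vertex of $\mathbf B$ to a vertex of $\mathbf C$. DAGs with the same d-separations are *Markov equivalent*. We use three standard facts.

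**(F1)** Two DAGs are Markov equivalent if and only if they have the same skeleton and the same v-structures (Verma & Pearl, 1990).

**(F2)** *Local Markov property.* If $\mathbf C$ contains no descendant and no parent of $U$, then $\{U\perp\!\!\!\perp\mathbf C\mid pa(U,\mathcal G)\}_{\mathcal G}$ (Pearl, 1988, Section 3.3).

**(F3)** *Weak union*, combined with symmetry and decomposition. If $\{\mathbf B\perp\!\!\!\perp\mathbf C\mid\mathbf D\}_{\mathcal G}$, then $\{Z\perp\!\!\!\perp Y\mid\mathbf D\cup\mathbf S\}_{\mathcal G}$ for all $Z\in\mathbf B$, $Y\in\mathbf C$ and $\mathbf S\subseteq(\mathbf B\cup\mathbf C)\setminus\{Z,Y\}$ (Pearl, 1988, Section 3.3).

The CPDAG $\mathcal G^*$ of an equivalence class $[\mathcal G^*]$ has the common skeleton of the class, with an edge directed exactly when all members agree on its direction. Three consequences of this definition will be used freely:

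- Every $\mathcal G\in[\mathcal G^*]$ satisfies $pa(X,\mathcal G^*)\subseteq pa(X,\mathcal G)\subseteq pa(X,\mathcal G^*)\cup ne(X,\mathcal G^*)$.
- A directed path in a member of $[\mathcal G^*]$ is partially directed in $\mathcal G^*$.
- By (F1), an undirected edge of $\mathcal G^*$ belongs to no v-structure of any member.

### 2.3 BACK-DOOR ADJUSTMENT

A *back-door path* is a path from $X$ to $Y$ whose first edge points into $X$. A set containing neither $X$ nor $Y$ is a *back-door adjustment set* for $(X,Y)$ if it contains no descendant of $X$ and blocks all back-door paths (Pearl, 2009).

## 3 UNIFORM COLLAPSIBILITY OVER A NEIGHBOR

We first state the theorem, and then the lemma on which our proof is based. Appendix A contains the complete proofs.

### 3.1 THE CHARACTERIZATION

Let $X,Y$ be distinct vertices of a CPDAG $\mathcal G^*$ with $Y\notin pa(X,\mathcal G^*)$. Put

$$\mathcal D=\{\mathcal G\in[\mathcal G^*]\mid Y\notin pa(X,\mathcal G)\},$$

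and let $\mathcal W$ be the family of parental sets $pa(X,\mathcal G)$, indexed by $\mathcal G\in\mathcal D$.

**Definition 1 (Uniform Collapsibility; Liu et al., 2020)** *The family $\mathcal W$ is uniformly collapsible over a set $\mathbf Z$ with $X,Y\notin\mathbf Z$ if, for each $\mathcal G\in\mathcal D$, the set $pa(X,\mathcal G)\setminus\mathbf Z$ is a back-door adjustment set for $(X,Y)$ in $\mathcal G$.*

A parental set is allowed to be disjoint from $\mathbf Z$, as in the discussion after Definition 3 of Liu et al. (2020).

**Theorem 1 (Liu et al., 2020, Theorem 1)** *For any $Z\in ne(X,\mathcal G^*)$ other than $Y$, the four conditions below are equivalent.*

1. *$\mathcal W$ is uniformly collapsible over $\{Z\}$.*
2. *$\{Z\perp\!\!\!\perp Y\mid\{X\}\cup(pa(X,\mathcal G)\setminus\{Z\})\}_{\mathcal G}$ for all $\mathcal G\in\mathcal D$.*
3. *$\{Z\perp\!\!\!\perp Y\mid\{X\}\cup(pa(X,\mathcal G)\setminus\{Z\})\}_{\mathcal G_{\bar X}}$ for all $\mathcal G\in\mathcal D$.*
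4. *$X$ lies on every partially directed path from $Z$ to $Y$ in $\mathcal G^*$.*

### 3.2 TWO ORIENTATIONS OF ONE EDGE

**Lemma 1 (Edge Lemma)** *Let $X-Z$ be any undirected edge of a CPDAG $\mathcal G^*$, and let $\mathbf P=pa(X,\mathcal G^*)$. Then*

*(a) some $\mathcal G\in[\mathcal G^*]$ has $pa(Z,\mathcal G)=\mathbf P$ and $pa(X,\mathcal G)=\mathbf P\cup\{Z\}$, and*

*(b) $pa(Z,\mathcal G^*)=\mathbf P$.*

The content of this lemma is known. Part (b) is due to Meek (1995), and part (a) can be obtained by orienting a chordal chain component with a graph search (see, e.g., Hauser & Bühlmann, 2012). We prove both parts together from (F1).

The hypothesis is symmetric in $X$ and $Z$, so the lemma supplies two DAGs. In the one with $X\to Z$, the parental set of $Z$ is $\mathbf P\cup\{X\}$, and (F2) gives the d-separation behind sufficiency. In the one with $Z\to X$, a shortest path violating (4) is directed, which gives necessity.

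**Example 1** *Let $\mathcal G^*$ consist of two undirected triangles, on $\{X,Z,A\}$ and on $\{X,U,Y\}$. Orient it by the order $U,X,Y,Z,A$. The only parent of $Z$ is $X$, so $X$ d-separates $Z$ from $\{U,Y\}$. Exchanging $Z$ and $A$ gives an equivalent DAG, in which the same holds for $A$. Hence $X$ d-separates $\{Z,A\}$ from $\{U,Y\}$, and (F3) gives (2) for all parental sets at once. In contrast, $U$ cannot be dropped, as the back-door path $X\leftarrow U\to Y$ shows.*

The proof also allows several neighbors to be dropped together, a step for which Liu et al. (2020) use their Theorem 3.

**Corollary 1** *$\mathcal W$ is uniformly collapsible over $\mathbf Z\subseteq ne(X,\mathcal G^*)\setminus\{Y\}$ if and only if every $Z\in\mathbf Z$ satisfies (4).*

## 4 CONCLUDING REMARKS

The criterion behind collapsible IDA comes down to one d-separation, displayed as $(*)$ in Appendix A.3. The treatment and its parents in the CPDAG separate the neighbors that can be dropped from the target and the remaining neighbors. All conditions on individual parental sets follow from this by weak union. For graphs with background knowledge, the ends of an undirected edge may have different parents, so an extension would need a substitute for Lemma 1.

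# Supplementary Material

## A PROOFS

### A.1 PRELIMINARIES

We need one elementary operation on equivalent DAGs. A similar argument across a one-way cut appears in Burkovskaya & Starkov (2026, Appendix A).

**Lemma 2 (Splicing)** *Let $\mathcal G,\mathcal H\in[\mathcal G^*]$, and let $\mathbf A$ be ancestral in $\mathcal G$. Giving the edges of $\mathcal G$ inside $\mathbf A$ their directions in $\mathcal H$ yields a member of $[\mathcal G^*]$.*

*Proof.* No edge enters $\mathbf A$ from outside. A directed cycle would therefore lie inside $\mathbf A$, hence in $\mathcal H$, or outside $\mathbf A$, hence in $\mathcal G$. Both before and after the change, a v-structure with its collider in $\mathbf A$ lies inside $\mathbf A$, where $\mathcal G$ and $\mathcal H$ have the same v-structures. The edges into all other vertices are untouched. Now apply (F1). □

### A.2 PROOF OF LEMMA 1

*Proof.* Fix $\mathcal G_0\in[\mathcal G^*]$ containing $Z\to X$, and put

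$$\mathbf A=an(X,\mathcal G_0),\qquad \mathbf K=\{X\}\cup(pa(X,\mathcal G_0)\setminus\mathbf P).$$

Starting from $\mathcal G_0$, as long as $X$ has a parent $U\notin\mathbf P$, apply Lemma 2 to the current set of ancestors of $X$, copying a DAG that contains $X\to U$. Then $X$ loses the parent $U$ and gains none, because its children lie outside that set. Only edges inside $\mathbf A$ change, so $\mathbf A$ stays ancestral. We end with $\mathcal H\in[\mathcal G^*]$ in which $\mathbf A$ is ancestral and $pa(X,\mathcal H)=\mathbf P$.

We claim that the vertices of $\mathbf K$ are pairwise adjacent and that

$$pa(U,\mathcal H)\setminus\mathbf K=\mathbf P\quad\text{for all }U\in\mathbf K.$$

It suffices to consider $U\ne X$. Then $U-X$ is undirected in $\mathcal G^*$ and so belongs to no v-structure.

- In $\mathcal G_0$ we have $U\to X$, so $U$ is adjacent to every other vertex of $\mathbf P\cup\mathbf K$. In $\mathcal H$ we have $X\to U$, so acyclicity gives $\mathbf P\subseteq pa(U,\mathcal H)$.
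- As $X\to U$ in $\mathcal H$, any other parent of $U$ in $\mathcal H$ is adjacent to $X$. It also lies in $\mathbf A$. Hence it is a parent of $X$ in $\mathcal G_0$, and lies in $\mathbf P\cup\mathbf K$.

By the claim, $\mathcal H$ has a topological order that lists the non-descendants of $\mathbf K$, then $\mathbf K$, then the rest. Permute the block $\mathbf K$ so that it begins with $Z,X$, and reorient the edges inside it accordingly. (This is a block version of the covered edge reversal of Chickering, 1995.) These edges belong to no v-structure before or after the change, since a vertex of $\mathbf K$ has all its parents in $\mathbf P\cup\mathbf K$ and is adjacent to every other vertex of that set. By (F1) the new DAG is in $[\mathcal G^*]$, and it satisfies (a).

Finally, (a) gives $pa(Z,\mathcal G^*)\subseteq pa(X,\mathcal G^*)$, and exchanging $X$ and $Z$ gives (b). □

### A.3 PROOF OF THEOREM 1

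*Proof.* Let $\mathbf P=pa(X,\mathcal G^*)$.

**(4) ⇒ (2).** Let $\mathbf B$ be the set of neighbors of $X$ that have no partially directed path to $Y$ avoiding $X$, so that $Z\in\mathbf B$. Let $\mathbf C=\{Y\}\cup(ne(X,\mathcal G^*)\setminus\mathbf B)$. Every vertex of $\mathbf C$ has such a path, and $\mathbf B$, $\mathbf C$ and $\mathbf P\cup\{X\}$ are pairwise disjoint.

For $U\in\mathbf B$, Lemma 1 gives a member of $[\mathcal G^*]$ in which the parental set of $U$ is $\mathbf P\cup\{X\}$. There, a directed path from $U$ avoids the parent $X$. It cannot end in $\mathbf C$, for continuing to $Y$ and erasing loops would contradict $U\in\mathbf B$. By (F2), $\mathbf P\cup\{X\}$ d-separates $U$ from $\mathbf C$ in this DAG, and hence in every equivalent DAG. As $U\in\mathbf B$ was arbitrary,

$$\{\mathbf B\perp\!\!\!\perp\mathbf C\mid\mathbf P\cup\{X\}\}_{\mathcal G}\quad\text{for all }\mathcal G\in[\mathcal G^*].\tag{$*$}$$

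For $\mathcal G\in\mathcal D$ we have $pa(X,\mathcal G)\setminus\{Z\}=\mathbf P\cup\mathbf S$ with $\mathbf S\subseteq(\mathbf B\cup\mathbf C)\setminus\{Z,Y\}$. Thus (F3) gives (2).

**(2) ⇒ (3).** Deleting edges preserves d-separations.

**(2) ⇒ (1).** Let $\mathcal G\in\mathcal D$. The set $\mathbf W=pa(X,\mathcal G)\setminus\{Z\}$ contains neither $Y$ nor a descendant of $X$. A back-door path begins with $X\leftarrow U$, where $U\ne Y$ is a non-collider. If $U\neq Z$, then $\mathbf W$ blocks it at $U$. If $U=Z$, the subpath from $Z$ to $Y$ is blocked by $\mathbf W\cup\{X\}$. As $X$ is not on this subpath, $\mathbf W$ blocks it too.

**(1) ⇒ (4) and (3) ⇒ (4).** Suppose that (4) fails. Let $\pi$ be a shortest partially directed path from $Z$ to $Y$ avoiding $X$, and take $\mathcal G$ from Lemma 1(a). Since $Y\notin\mathbf P\cup\{Z\}$, we have $\mathcal G\in\mathcal D$.

We show that $\pi$ is directed in $\mathcal G$. Its first edge points away from $Z$, because $pa(Z,\mathcal G)=pa(Z,\mathcal G^*)$. So if $\pi$ is not directed, it has consecutive vertices $U,V,W$ with $U\to V\leftarrow W$ in $\mathcal G$. As $\pi$ is partially directed, $V-W$ is undirected in $\mathcal G^*$, so $U$ and $W$ are adjacent. By minimality $V$ cannot be skipped, so $W\to U$ in $\mathcal G^*$. Now $\mathcal G^*$ contains $U-V$ or $U\to V$, and Lemma 1(b) forces $W\to V$ or $U\to W$ in $\mathcal G^*$, respectively. Both are contradictions.

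Being directed, $\pi$ avoids $pa(Z,\mathcal G)=\mathbf P$. Hence $\pi$ is a path of $\mathcal G_{\bar X}$ not blocked by $\mathbf P\cup\{X\}$, and (3) fails. Prefixing $X\leftarrow Z$ to $\pi$ gives a back-door path not blocked by $\mathbf P$, and (1) fails. □

### A.4 PROOF OF COROLLARY 1

*Proof.* Suppose that $\mathbf Z\subseteq\mathbf B$, and let $\mathcal G\in\mathcal D$ and $\mathbf W=pa(X,\mathcal G)\setminus\mathbf Z$. By $(*)$ and (F3), $\mathbf W\cup\{X\}$ d-separates each vertex of $\mathbf Z$ from $Y$. The argument for (2) ⇒ (1) then applies, with the cases $U\notin\mathbf Z$ and $U\in\mathbf Z$. Conversely, if some $Z\in\mathbf Z$ violates (4), the last DAG in Appendix A.3 has $pa(X,\mathcal G)\setminus\mathbf Z=\mathbf P$, which leaves a back-door path unblocked. □
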